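# Where "Ignoring Delete Lists" Can Be Made to Work: Exact Re-encodings of Planning Tasks with Short Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoffmann (2005) classified planning domains by their local search topology under $h^+$, the length of an optimal plan that ignores delete lists. He asked whether there are general methods for encoding a domain so that it suits this heuristic. We answer the question for encodings that leave the state space unchanged.

Given any propositional planning task and a horizon $T$, a randomized algorithm, running in time polynomial in the task size and $T$, produces a task with an isomorphic state space. With high probability, $h^+$ in the new task *equals the goal distance* in every state whose goal distance is at most $T$. For STRIPS tasks with a bounded number of effects per action, the new task is in STRIPS with conditional effects.

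This yields a complete characterization, when derived predicates and non-uniform constructions are allowed. A domain has a polynomial-size re-encoding in the easiest classes of Hoffmann's taxonomy if and only if its finite goal distances are polynomially bounded and its dead ends are recognized by polynomial-size circuits.

We also prove that two more familiar kinds of encoding do not suffice. Making $h^+$ exact with explicit conjunctions can require exponentially many of them. Polynomial-size re-encodings in pure STRIPS cannot always bound the exit distances, even in domains with short plans and no dead ends, unless $\mathbf{NP}\subseteq\mathbf{P}/\mathrm{poly}$.

## 1. Introduction

Many successful planners estimate goal distance by pretending that actions have no negative effects. The ideal behind these estimates is $h^+$, the length of a shortest plan under that pretence. Computing $h^+$ is **NP**-hard (Bylander, 1994), so planners such as FF approximate it (Hoffmann & Nebel, 2001). The function itself is the standard reference for how much information the relaxation retains.

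Hoffmann (2005) determined the topology of $h^+$ in 30 benchmark domains and arranged them in a taxonomy. In its lowermost classes, a state with a smaller heuristic value is always a constant number of steps away. Higher up, there are arbitrarily deep local minima and unrecognized dead ends. He noticed that two formulations of Blocksworld fall into different classes. This led him to ask for general methods of modeling a domain to suit $h^+$ (his Sections 4 and 7). He also cautioned that the two formulations have different plans. So his analysis leaves a basic matter open: when $h^+$ behaves badly, is the state space to blame, or only its description?

Two later lines of work bear on this. Hoffmann (2011) gave causal graph criteria that certify good topology for a given encoding. Partial delete relaxation changes the heuristic instead. The compilations $\Pi^C$ (Haslum, 2012) and $\Pi^C_{ce}$ (Keyder, Hoffmann, & Haslum, 2014) add facts representing conjunctions, and red-black planning (Domshlak, Hoffmann, & Katz, 2015) exempts some variables from the relaxation. These methods reach the exact goal distance in the limit. But their general guarantees rely on exponentially many conjunctions, or on exempting all variables.

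We show that a polynomial amount of redundancy suffices whenever goal distances are polynomial. A *re-encoding* of a task will be a task with an isomorphic state space. It cannot add macro steps, prune transitions, or record the path taken. Our results are these.

1. Every task can be re-encoded, in randomized time polynomial in its size and a horizon $T$, so that with high probability every relaxed plan of length at most $T$ contains a real plan. Hence $h^+$ is exact up to distance $T$. The re-encoding uses conditional effects (Theorem 1).

2. If derived predicates are allowed, only two things can prevent a domain from having a polynomial re-encoding in the lowermost classes. One is super-polynomial goal distances. The other is dead ends that small circuits cannot recognize. In the absence of both, $h^+$ can be made exact in all states (Theorem 2).

3. Explicit conjunctions cannot achieve this in polynomial size (Theorem 3). Neither can pure STRIPS, unless $\mathbf{NP}\subseteq\mathbf{P}/\mathrm{poly}$ (Theorem 4).

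The first result does not follow from the **NP**-hardness of $h^+$. A hardness reduction turns bounded planning into a delete-free task with an unrelated state space. Here one set of actions must reproduce the given state space when its deletes are applied, and must offer no shortcut when they are ignored.

We store each state in many hash tables, so that a union of a few encoded states contains no further encoded state. This is the principle of superimposed codes, and we use the polynomial hashing of Kautz and Singleton (1964). The table entries are conjunctions maintained by conditional effects, as in $\Pi^C_{ce}$. Tables alone are not enough, because a short relaxed plan can accumulate exponentially many states. We prevent this by splitting each action into copies with random extra preconditions.

Our results concern the information in $h^+$. They do not make $h^+$ easier to compute, and our polynomials have large degree. We return to this in Section 6.

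Section 2 gives the background. Section 3 develops the construction in a series of lemmas. Section 4 derives the main theorems, and Section 5 treats the weaker kinds of encoding. Section 6 concludes. Appendix A proves the two lower bounds, and Appendix B describes the domains they use.

## 2. Background

We need a planning framework, a notion of re-encoding, and a little local search topology.

### 2.1 Planning Framework

A *task* $\Pi=(F,A,I,G)$ consists of finite sets of facts and actions, an initial state, and a goal condition. A *state* is a subset of $F$. An action $a$ has a precondition $pre(a)$ and a set of effects. Each effect has a condition, an add list and a delete list. If $pre(a)$ holds in $s$, the successor $a(s)$ is obtained by applying first the adds, and then the deletes, of the effects whose conditions hold in $s$. We write $\|\Pi\|$ for the size of this ground description.

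We distinguish four languages.

- In *STRIPS*, preconditions and goal are conjunctions of facts, and effects are unconditional.
- In *STRIPS with conditional effects*, effects may have conjunctions of facts as conditions.
- In *ADL*, all conditions are propositional formulas.
- In *ADL with derived predicates*, all conditions are Boolean circuits.

The last convention is justified because derivation rules unfold into circuits of polynomial size. Conversely, a negation-free circuit can be written with one derived fact per gate.

The *state space* is the directed graph of the states reachable from $I$, with an edge $(s,s')$ if $s'=a(s)$ for some action $a$. Graph distance is written $dist$. The *goal distance* $gd(s)$ is the length of a shortest plan from $s$. If there is none, then $gd(s)=\infty$ and $s$ is a *dead end*.

A task is *positive* if its conditions contain no negation. In a positive task, a *relaxed plan* for $s$ is an action sequence that is a plan from $s$ once all delete lists are emptied. The length of a shortest one is $h^+(s)$, or $\infty$ if none exists. Positive conditions stay true when facts are added. So every plan is a relaxed plan, and $h^+\le gd$.

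### 2.2 Re-encodings

A *re-encoding* of $\Pi$ is a positive task $\Pi'$ together with an isomorphism $enc$ from the state space of $\Pi$ onto that of $\Pi'$. We require that $enc(I)$ is the initial state of $\Pi'$, and that $enc(s)$ is a goal state iff $s$ is. Goal distances are then the same in both tasks. We evaluate $h^+$ in $\Pi'$. The re-encoding is *exact* if $h^+(enc(s))=gd(s)$ for all reachable $s$.

Following Hoffmann, we take a *domain* to be a set of solvable tasks. A *polynomial re-encoding* of a domain assigns a re-encoding to each of its tasks $\Pi$, such that both $\Pi'$ and some circuit computing $enc$ have size polynomial in $\|\Pi\|$. The assignment need not be efficiently computable.

### 2.3 Local Search Topology

Let $s$ be a reachable state of a positive task, with $0<h^+(s)<\infty$. It is an *exit* if it has a successor with smaller $h^+$ value. Its *exit distance* is its distance to the nearest exit with the same $h^+$ value. Let $med$ be the largest exit distance of any such state, or $0$ if there is none.

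Hoffmann takes separate maxima over local minima and over benches. All other states with $0<h^+<\infty$ are exits, so $med$ is the larger of his two parameters. The lowermost classes of his taxonomy consist of the domains in which $med$ is bounded by a constant.

**Proposition 1** *Given a positive task with $med=d<\infty$. Every reachable state with $h^+(s)<\infty$ satisfies*
$$gd(s)\le (d+1)\,h^+(s)\le(d+1)\,|F|.$$

**Proof:** While $h^+$ is positive, it can be decreased within $d+1$ steps. It is zero only in goal states. For the second inequality, each step of a shortest relaxed plan adds a new fact. □

## 3. The Core Lemmas

For illustration, consider two switches that can only be toggled together. They are in position $01$, and the goal is $00$. After one relaxed toggle, each switch is both on and off. The facts of the states $01$ and $10$ have been mixed into those of $00$, which is not reachable. We will prevent such mixing by filing the facts of each state under a fingerprint of that state.

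Now take $n$ switches, any two of which can be toggled together. A relaxed action acts on all states accumulated so far, so each step can double their number. Soon there are too many for any small table. We will therefore make each action act on only a thin, random set of states.

Throughout this section, fix a task $\Pi$ with $F=\{0,\dots,n-1\}$, where $n\ge1$ and $A\neq\emptyset$. Fix also an integer $T\ge1$. Put
$$m=12(n+T),\qquad q=\text{the least prime}\ \ge n|A|(mT)^2,\qquad \ell=\lceil 16\ln q\rceil .$$
The prime $q$ is polynomial in $\|\Pi\|$ and $T$. Since $q\ge 576$, we have $2\ell\le q$. In this section, states need not be reachable.

### 3.1 Fingerprints

For $t$ in the field $\mathbb F_q$, the $t$-th *fingerprint* of a state $s$ is
$$w_t(s)=\sum_{i\in s}t^i\in\mathbb F_q,\qquad\text{where }0^0=1.$$
A *cell* is a pair $(t,u)\in\mathbb F_q^2$. The state $s$ *occupies* the $q$ cells $(t,w_t(s))$.

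**Lemma 1**

1. *For every set $X$ of at most $mT$ states, some $w_t$ is injective on $X$.*
2. *In every set $Y$ of $m$ states, each state occupies at least $3q/4$ cells that no other state of $Y$ occupies.*

**Proof:** For $s\ne s'$, the difference $w_t(s)-w_t(s')$ is a nonzero polynomial in $t$ of degree less than $n$. So $s$ and $s'$ share fewer than $n$ cells. In part 1, fewer than $n(mT)^2\le q$ values of $t$ produce a collision. In part 2, each state shares fewer than $nm\le q/4$ of its cells. □

### 3.2 Guards

Take $R=2\ell\lceil q/\ell\rceil\le 3q$ *labels*, and divide them into $\lceil q/\ell\rceil$ blocks of $2\ell$ labels each. A *guard* is a set of $\ell$ labels from one block. There are at most $q4^\ell\le 4q^{24}$ guards.

A *labeling* $\lambda$ assigns a label to every cell. A state *passes* the guard $Q$ if none of the cells it occupies has its label in $Q$.

**Lemma 2** *Under every labeling, every state passes some guard.*

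**Proof:** The cells of the state carry at most $q$ distinct labels. Some block therefore contains at most $\ell$ of these, and hence at least $\ell$ other labels. □

A *guarded action* $a_Q$ is an action $a$ together with a guard $Q$. It is applicable in $s$ if $a$ is applicable and $s$ passes $Q$, and it then leads to $a(s)$. By Lemma 2, the guarded actions generate exactly the transitions of $\Pi$.

Let $s$ be a state, and let $P$ be a sequence of $L$ guarded actions whose $j$-th element consists of $a_j$ and $Q_j$. Define $X_0=\{s\}$ and
$$X_j=X_{j-1}\cup\{a_j(x)\mid x\in X_{j-1},\ x\text{ satisfies }pre(a_j)\text{ and passes }Q_j\}.$$
Then $X(s,P):=X_L$ is the set of states reached from $s$ by executable subsequences of $P$. Call a labeling *sparse* if $|X(s,P)|\le mT$ for all states $s$ and all $P$ of length at most $T$.

**Lemma 3** *If the labels of the cells are chosen independently and uniformly, the labeling is sparse with probability at least $1-2^{-m}$.*

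**Proof:** Suppose that $|X(s,P)|>mT$ for some $P$ of length at most $T$. Appending actions does not shrink the set, so assume that $P$ has length $T$. If $x\neq s$ first appears in $X_j$, choose as its parent a state of $X_{j-1}$ from which step $j$ produces it. This gives a tree rooted at $s$.

Each node has at most $T$ children, one per step. So there are at least $m$ inner nodes. Each inner node passes one of $Q_1,\dots,Q_T$. Listing the first $m$ inner nodes in breadth-first order, we obtain distinct states $y_1,\dots,y_m$ such that

(a) each $y_i$ with $i>1$ is a successor in $\Pi$ of an earlier state of the list, and

(b) each $y_i$ passes one of $Q_1,\dots,Q_T$.

Call a list of $m$ distinct states satisfying (a), together with $T$ guards, a *candidate*. The set of candidates does not depend on $\lambda$. Its size is at most $2^n(m|A|)^m(q4^\ell)^T$.

Fix a candidate. Call a cell *private* to $y_i$ if $y_i$ is the only state of the list that occupies it. Let $E_i$ be the event that, for some $j$, no private cell of $y_i$ has its label in $Q_j$. By Lemma 1,
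$$\Pr[E_i]\le T(1-\ell/R)^{3q/4}\le T\exp(-\ell/4).$$
The events $E_i$ depend on disjoint sets of cells, so they are independent. Property (b) implies all of them. The probability that $\lambda$ is not sparse is thus at most
$$2^n\,(m|A|)^m\,q^T\,4^{\ell T}\,T^m\exp(-\ell m/4).$$
Since $m\ge12T$, we have $4^{\ell T}\le\exp(\ell m/8)$. Further, $\exp(-\ell/8)\le q^{-2}$ and $n,T\le m$. The bound is therefore at most $(2m|A|T/q)^m\le 2^{-m}$. □

### 3.3 Tables

Let $\Phi$ be the following set of state properties, which we call *features*:

- the literals $p$ and $\neg p$, for $p\in F$;
- the statements $[w_t=u]$ and $[w_t\ne u]$, for each cell $(t,u)$.

The set $\Phi$ is closed under negation. A *$\Phi$-condition* is a negation-free circuit whose inputs are features or constants. Every condition over $F$ can be turned into a $\Phi$-condition of at most twice the size, by pushing negations to the inputs. Formulas remain formulas. In particular, applicability of $a_Q$ is expressed by the $\Phi$-condition
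$$app(a,Q)\;=\;pre(a)\wedge\bigwedge_{(t,u):\ \lambda(t,u)\in Q}[w_t\neq u].$$

**Lemma 4** *Given $a\in A$ and $\varphi\in\Phi\cup\{G,\neg G\}$. In time polynomial in $\|\Pi\|$ and $q$, one can construct a $\Phi$-condition $reg(a,\varphi)$ such that, whenever $a$ is applicable in $s$, $reg(a,\varphi)$ holds in $s$ iff $\varphi$ holds in $a(s)$. If $\Pi$ is in ADL, it is a formula.*

*If $\Pi$ is in STRIPS and each action adds or deletes at most $k$ facts, it can instead be constructed in disjunctive normal form, in time polynomial in $\|\Pi\|$, $q$ and $2^k$.*

**Proof:** A fact $p$ is true in $a(s)$ iff it is true in $s$ or added by a triggered effect, and no triggered effect deletes it. This is a condition on $s$. It handles the literals and, by substitution, $G$ and $\neg G$.

The value $w_t(a(s))$ is the residue of a sum of $n$ integers. The $i$-th integer is $t^i \bmod q$ if fact $i$ is true in $a(s)$, and $0$ otherwise. Carry-save addition computes the bits of this sum with bounded fan-in and depth $O(\log n+\log q)$, hence by formulas of polynomial size. The sum has $O(\log(nq))$ bits, so a formula of polynomial size tests its residue. Substitute the conditions for the individual facts, and push negations to the inputs.

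In the STRIPS case, $reg(a,p)$ and $reg(a,\neg p)$ are constants or literals. So $reg(a,G)$ is a conjunction and $reg(a,\neg G)$ is a disjunction. Let $\sigma$ range over the at most $2^k$ assignments to the facts that $a$ adds or deletes, written as conjunctions of literals. Each $\sigma$ determines $\delta_\sigma=w_t(a(s))-w_t(s)$. Take
$$reg(a,[w_t=u])=\bigvee_\sigma\big(\sigma\wedge[w_t=u-\delta_\sigma]\big),$$
and likewise with $\ne$ in place of $=$. □

We now define the task $\Pi_\lambda$. It has three kinds of facts:

- a fact $\langle\varphi\rangle$ for each feature $\varphi$;
- a fact $\langle t,u,\varphi\rangle$ for each cell $(t,u)$ and feature $\varphi$;
- a fact $goal_t$ for each $t\in\mathbb F_q$.

One may think of $\langle t,u,\varphi\rangle$ as an entry in row $u$ of table $t$. A state is written once into each table, in the row given by its fingerprint:
$$enc(s)=\{\langle\varphi\rangle,\ \langle t,w_t(s),\varphi\rangle\mid t\in\mathbb F_q,\ \varphi\in\Phi\text{ holds in }s\}\ \cup\ \{goal_t\mid t\in\mathbb F_q,\ G\text{ holds in }s\}.$$
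The initial state is $enc(I)$, and the goal is $\bigwedge_t goal_t$.

For a $\Phi$-condition $\psi$, let $\langle\psi\rangle$ be the result of replacing each feature $\varphi$ by the fact $\langle\varphi\rangle$. Let $\langle t,u,\psi\rangle$ be the result of replacing it by $\langle t,u,\varphi\rangle$. For every guarded action $a_Q$, the task $\Pi_\lambda$ has an action of the same name. Its precondition is $\langle app(a,Q)\rangle$, and its effects are given in Figure 1.

| | condition | add | delete |
|---|---|---|---|
| (E1) | $\langle reg(a,\varphi)\rangle$ | $\langle\varphi\rangle$ | $\langle\neg\varphi\rangle$ |
| (E2) | $\langle t,u,\ [w_t=u]\wedge app(a,Q)\wedge reg(a,[w_t=v])\wedge reg(a,\varphi)\rangle$ | $\langle t,v,\varphi\rangle$ | |
| (E3) | $\langle reg(a,[w_t\ne v])\vee reg(a,\neg\varphi)\rangle$ | | $\langle t,v,\varphi\rangle$ |
| (E4) | $\langle t,u,\ [w_t=u]\wedge app(a,Q)\wedge reg(a,G)\rangle$ | $goal_t$ | |
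| (E5) | $\langle reg(a,\neg G)\rangle$ | | $goal_t$ |

Figure 1: The effects of $a_Q$, for all $t,u,v\in\mathbb F_q$ and $\varphi\in\Phi$.

Note that an effect adding to table $t$ reads a single row of that same table. It also checks the precondition and the guard again within that row.

**Lemma 5** *For every labeling $\lambda$, the task $\Pi_\lambda$ is a re-encoding of $\Pi$. The action $a_Q$ is applicable in $enc(s)$ iff the guarded action $a_Q$ is applicable in $s$, and it then leads to $enc(a(s))$.*

**Proof:** In $enc(s)$, the condition $\langle\psi\rangle$ holds iff $\psi$ holds in $s$. This gives the claim about applicability. Further, $\langle t,u,[w_t=u]\wedge\psi\rangle$ holds iff $w_t(s)=u$ and $\psi$ holds in $s$.

Suppose that $a_Q$ is applicable. By Lemma 4, (E1) adds $\langle\varphi\rangle$ if $\varphi$ holds in $a(s)$, and deletes it otherwise. (E2) adds $\langle t,v,\varphi\rangle$ exactly when $w_t(a(s))=v$ and $\varphi$ holds in $a(s)$, and (E3) deletes it in exactly the other cases. (E4) and (E5) treat $goal_t$ in the same way. The result is $enc(a(s))$.

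The map $enc$ is injective and preserves goal status, and $\Pi_\lambda$ is positive. By Lemma 2, every transition of $\Pi$ is realized by some $a_Q$. □

**Lemma 6** *Given a relaxed plan $P$ for $enc(s)$ in $\Pi_\lambda$. If some $w_t$ is injective on $X(s,P)$, then $X(s,P)$ contains a goal state.*

**Proof:** Fix such a $t$. Let $r_0=enc(s),r_1,\dots,r_L$ be the fact sets in the relaxed execution of $P$. We show by induction on $j$:

(i) if $\langle t,u,\varphi\rangle\in r_j$, then some $x\in X_j$ has $w_t(x)=u$ and satisfies $\varphi$;

(ii) if $goal_t\in r_j$, then $X_j$ contains a goal state.

For $j=0$, both follow from the definition of $enc$. Let $j\geq 1$, and let $a_Q$ be the $j$-th action. Since $X_{j-1}\subseteq X_j$, only newly added facts need to be considered. Such a fact is added by an effect (E2) or (E4). The condition of that effect has the form $\langle t,u,[w_t=u]\wedge\psi\rangle$ and holds in $r_{j-1}$.

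Apply (i) to the fact $\langle t,u,[w_t=u]\rangle$. It gives a state $x\in X_{j-1}$ with $w_t(x)=u$, which is unique by injectivity. Hence, again by (i), *every* feature $\varphi$ with $\langle t,u,\varphi\rangle\in r_{j-1}$ holds in this one state $x$. As $\psi$ is negation-free, it holds in $x$.

One conjunct of $\psi$ is $app(a,Q)$, so $a(x)\in X_j$. For (E2), the other conjuncts say that $w_t(a(x))=v$ and that $\varphi$ holds in $a(x)$. For (E4), they say that $a(x)$ is a goal state. This completes the induction.

Since $P$ is a relaxed plan, $goal_t\in r_L$. Now (ii) gives the claim. □

## 4. The Taxonomy under Re-encoding

The lemmas combine to give our main result.

**Theorem 1** *There is a randomized algorithm that, given a task $\Pi$ with $n$ facts and an integer $T\ge1$, runs in time polynomial in $\|\Pi\|$ and $T$, and always outputs a re-encoding $\Pi'$ of $\Pi$ together with a circuit for $enc$. With probability at least $1-2^{-12(n+T)}$, the following hold for all states $s$ simultaneously.*

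1. *Every relaxed plan for $enc(s)$ of length at most $T$ contains a plan for $enc(s)$ as a subsequence.*
2. *If $gd(s)\le T$, then $h^+(enc(s))=gd(s)$, and every optimal relaxed plan for $enc(s)$ is an optimal plan.*

*In general $\Pi'$ uses derived predicates. If $\Pi$ is in ADL, then so is $\Pi'$. If $\Pi$ is in STRIPS and each action adds or deletes at most $k$ facts, then $\Pi'$ can be produced in STRIPS with conditional effects, in time polynomial in $\|\Pi\|$, $T$ and $2^k$.*

**Proof:** Tasks without facts or actions are trivial. Otherwise, choose $\lambda$ at random and output $\Pi_\lambda$. This is a re-encoding by Lemma 5. The numbers of features, cells and guards are polynomial, and Lemma 4 supplies the conditions. The map $enc$ is computed by evaluating the fingerprints and $G$.

In the STRIPS case, the preconditions and the goal of $\Pi_\lambda$ are conjunctions. Each condition in Figure 1 involves at most two of the normal forms from Lemma 4. Multiply them out, and create one effect per disjunct.

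By Lemma 3, $\lambda$ is sparse with the stated probability. Assume that it is. Let $P$ be a relaxed plan for $enc(s)$ of length at most $T$. Then $|X(s,P)|\le mT$, so some $w_t$ is injective on this set by Lemma 1. By Lemma 6, the set contains a goal state. So a subsequence of $P$ leads from $s$ to a goal state, and by Lemma 5 it is a plan for $enc(s)$. This proves part 1.

If $gd(s)\le T$, an optimal relaxed plan has length at most $gd(s)\leq T$. By part 1 it contains a plan, which has length at least $gd(s)$. The two sequences are therefore equal. □

Plans are translated back simply by dropping the guards. The construction performs no search in $\Pi$.

We can now say precisely which domains can be moved to the bottom of the taxonomy.

**Theorem 2** *Given a domain $\mathcal D$. If re-encodings may use ADL with derived predicates, the following are equivalent.*

1. *$\mathcal D$ has an exact polynomial re-encoding.*
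2. *$\mathcal D$ has a polynomial re-encoding in which $med$ is bounded by a constant.*
3. *$\mathcal D$ has a polynomial re-encoding in which $med$ is bounded by a polynomial in $\|\Pi\|$.*
4. *There is a polynomial $p$ such that, for every $\Pi\in\mathcal D$, all finite goal distances in the state space are at most $p(\|\Pi\|)$, and a circuit of size at most $p(\|\Pi\|)$ decides which reachable states are dead ends.*

**Proof:** An exact re-encoding has $med=0$. So 1 implies 2, which implies 3.

Assume 3. By Proposition 1, applied to $\Pi'$, every reachable state with finite $h^+$ value has polynomially bounded goal distance. Since $h^+\le gd$, it follows that a reachable state $s$ is a dead end iff $h^+(enc(s))=\infty$. The latter is decided in polynomial time from $\Pi'$ and $enc(s)$, by applying relaxed actions until a fixpoint is reached. Composing this test with the circuit for $enc$ proves 4.

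Assume 4. Take $\Pi_\lambda$ for an integer horizon $T\geq p(\|\Pi\|)$ of polynomial size and a sparse labeling $\lambda$. By Theorem 1, it is exact in all reachable states that are not dead ends. Let $D$ be the circuit recognizing dead ends. Construct $reg(a,D)$ in the same way as $reg(a,G)$.

Add a new fact $alive$ to the initial state and to the goal. Give every $a_Q$ an effect that deletes $alive$ under the condition $\langle reg(a,D)\rangle$. Successors of dead ends are dead ends. So $alive$ is true in exactly those reachable states that are not dead ends, and we still have a polynomial re-encoding.

Where $alive$ is true, $h^+$ is unchanged. Where it is false, $h^+=\infty$, because no action adds it. This proves 1. □

Without dead ends, the fact $alive$ is not needed. A fixed set of STRIPS operators also bounds the number of effects per action. We obtain a simpler statement for this case.

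**Corollary 1** *Given a domain without dead ends that is defined by a fixed set of STRIPS operators. It has an exact polynomial re-encoding in STRIPS with conditional effects iff its goal distances are polynomially bounded.*

Consider Blocksworld-arm, where Hoffmann found local minima with arbitrarily large exit distance. With $b$ blocks, all goal distances are at most $4b$. So the very same state spaces have polynomial descriptions in which $h^+$ is exact. Towers of Hanoi has no local minima in its usual encoding, but its goal distances are exponential. No polynomial re-encoding gives it even polynomially bounded exit distances.

## 5. Relating Our Construction to Weaker Encodings

The construction uses facts that are not conjunctions of the original facts, and it uses conditional effects. We show that the first cannot be avoided, and that the second cannot be avoided unless $\mathbf{NP}\subseteq\mathbf{P}/\mathrm{poly}$. Both results rest on one observation.

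**Lemma 7** *Given a re-encoding and reachable states $s,s^*,s_1,\dots,s_j$ with $enc(s^*)\subseteq enc(s_1)\cup\dots\cup enc(s_j)$. Then*
$$h^+(enc(s))\le \sum_{i=1}^j dist(s,s_i)+gd(s^*).$$

**Proof:** Suppose that a fact set contains $enc(x)$, and that $(x,y)$ is a transition. Since conditions are positive, an action realizing this transition is applicable, and its relaxed application yields a superset of $enc(y)$. So we can follow shortest paths from $s$ to each $s_i$ in turn, losing no facts. The resulting set contains $enc(s^*)$. Now follow a shortest plan for $s^*$. □

### 5.1 Explicit Conjunctions

Call a re-encoding *conjunctive* if each of its facts stands for a conjunction of literals over $F$, and $enc(s)$ consists of those that hold in $s$. Its actions may be arbitrary.

The Switches domain (Appendix B.1) extends our illustrative example. It is in STRIPS with boundedly many effects per action. Its state spaces are undirected and its goal distances are polynomial, so Theorem 1 gives it an exact polynomial re-encoding.

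**Theorem 3** *Every conjunctive re-encoding of $\mathrm{Switches}_n$ with fewer than $2^{n-1}$ facts has a reachable state with $h^+<2n$ and $gd\ge n^2$. In particular, it has $med>n/2-1$.*

The proof finds a state close to the goal whose conjunctions are all supplied by states far from the goal. Through Lemma 7, it uses only that relaxed actions can simulate real transitions and that encoded goal states satisfy the goal. Both properties hold in $\Pi^C$ and $\Pi^C_{ce}$. The gap between $h^+$ and $gd$ therefore applies to those compilations too.

### 5.2 Pure STRIPS

Nebel (2000) showed that conditional effects cannot in general be compiled away with only linear growth in plan length. Our question is different. The state space already has a small STRIPS description, and we ask whether some small STRIPS description has a good $h^+$.

The Fork domain (Appendix B.2) is in STRIPS with at most two effects per action. It has no dead ends and polynomial goal distances. So it, too, has an exact polynomial re-encoding with conditional effects.

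**Theorem 4** *Unless $\mathbf{NP}\subseteq\mathbf{P}/\mathrm{poly}$, every polynomial re-encoding of the Fork domain in STRIPS has $med\ge n-4$ on $\mathrm{Fork}_n$ for infinitely many $n$.*

A small STRIPS task must use the same actions in many states. A counting argument then shows that most states of a certain family are covered, in the sense of Lemma 7, by two others. To keep exit distances small, the encoding must reserve the few exceptions for states that represent satisfiable formulas. This yields small circuits for satisfiability.

## 6. Discussion

We have separated the part of $h^+$ topology that belongs to a planning problem from the part that belongs to its description. Long plans and hard-to-recognize dead ends belong to the problem. Given ADL with derived predicates, every other source of local minima and benches can be removed at polynomial cost, without changing a single transition. An explanation of why $h^+$ behaves badly in Blocksworld-arm must therefore refer to the encoding, as causal graph analysis does.

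The results also limit what can be inferred from $h^+$ about its approximations. Optimal Blocksworld planning is **NP**-hard (Gupta & Nau, 1992). So no polynomial-time heuristic agrees with $h^+$ on all outputs of Theorem 1 for that domain, unless $\mathbf{NP}\subseteq\mathbf{BPP}$. We do not propose the construction as a preprocessing step. Whether a few fingerprints help practical relaxed plan heuristics is an empirical question that we have not studied.

Three theoretical questions remain. The first is whether sparse labelings can be constructed deterministically in polynomial time. The second is whether Theorem 4 holds without a complexity assumption. The third is which domains have exact polynomial re-encodings in pure STRIPS.

## Appendix A. Proofs of the Lower Bounds

The domains are defined in Appendix B.

### A.1 Explicit Conjunctions

**Proof:** [Theorem 3]

For $v\in\{0,1\}^n$, let $(v,0)$ be the state with switch positions $v$ and the token at position $0$. Let $v^j$ be $v$ with switch $j$ toggled.

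A conjunction that mentions all $n$ switches holds in at most one state $(v,0)$. There are fewer than $2^{n-1}$ conjunctions. So we can choose $v$ with an even number of ones such that $(v,0)$ satisfies no conjunction of this kind. Each conjunction true in $(v,0)$ then omits some switch $j$, and is also true in $(v^j,0)$. Thus
$$enc(v,0)\subseteq\bigcup_{j=1}^n enc(v^j,0).$$

Let $s=(v^1,0)$. Every other $(v^j,0)$ is one step from $s$, and $gd(v,0)\le n/2$. Lemma 7 gives $h^+(enc(s))\le n-1+n/2<2n$.

In $s$, an odd number of switches is on. A plan must therefore cross the special edge an odd number of times and return the token to $0$. This requires going around the whole cycle, so $gd(s)\ge n^2$. Proposition 1 gives the bound on $med$. □

### A.2 Pure STRIPS

Fix a polynomial STRIPS re-encoding of the Fork domain. Choose an integer $c\ge1$ such that the re-encoding of $\mathrm{Fork}_n$ has at most $N=n^c$ actions. Put
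$$\alpha=c+1,\qquad \beta=\alpha+c(\alpha+1)+1,\qquad \kappa=\alpha+\beta .$$
Let $n\ge\kappa$, and write $[n]=\{1,\dots,n\}$.

For a clause list $\Gamma$, tuples $x\in[n]^\alpha$ and $y\in[n]^\beta$, and a mode $\mu$, let $(\Gamma,x,y,\mu)$ denote the following state. Its clauses are $\Gamma$ and its mode is $\mu$. The variables $X_1,\dots,X_\alpha$ have the values $x$, and $Y_1,\dots,Y_\beta$ have the values $y$. All other variables have the value $1$. Such states are reachable for $\mu\in\{edit,fork,check_0\}$.

Call $(x',y')$ *covered* for $\Gamma$ if there are $x\ne x'$ and $y\ne y'$ with
$$enc(\Gamma,x',y',check_0)\subseteq enc(\Gamma,x,y',check_0)\cup enc(\Gamma,x',y,check_0).\tag{1}$$

**Lemma 8** *For every $\Gamma$, the fraction of pairs $(x',y')$ that are not covered is at most $2/n$.*

**Proof:** We omit $\Gamma$ from the notation. For every transition, fix an action of the re-encoding that realizes it. Let $b(x,y)$ be the action leading from $(x,y,edit)$ to $(x,y,check_0)$. Let $\pi(x,x',y)$ be the action sequence leading from $(x,y,edit)$ to $(x',y,edit)$ by changing the differing variables in index order. Its length is at most $\alpha$ and depends only on $x$ and $x'$.

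Call $(x',y')$ *lonely* if no $x\ne x'$ has $b(x,y')=b(x',y')$. For each $y'$ there are at most $N$ lonely pairs. Their overall fraction is thus at most $N/n^\alpha=1/n$.

For every other pair, choose such an $x$, and give the pair the *signature*
$$\big(x,\ b(x',y'),\ \pi(x,x',y')\big).$$
For fixed $x'$ there are at most $n^\alpha N^{\alpha+1}=n^{\beta-1}$ signatures. So the pairs $(x',y')$ whose signature is shared by no other pair $(x',y)$ form a fraction of at most $1/n$.

Every remaining pair has some $x\ne x'$ and $y\ne y'$ such that
$$\pi(x,x',y)=\pi(x,x',y')=:\pi,\qquad b(x,y')=b(x',y')=b(x',y)=:b.$$
Wherever it is applicable, a sequence of STRIPS actions acts as $s\mapsto(s\setminus D)\cup E$, for fixed sets $D$ and $E$. For $\pi$, its application at $y$ shows that $E\subseteq enc(x',y,edit)$. Its application at $y'$ then gives
$$enc(x',y',edit)\subseteq enc(x,y',edit)\cup enc(x',y,edit).$$
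Apply $b$ to all three states. Maps of the above form preserve unions and inclusions, so (1) follows. □

The rest of the proof uses a hybrid argument (Yao, 1982) and the minimax theorem. Obtaining small circuits from a weak ability to single out satisfiable formulas is an idea that goes back to Ko (1983).

**Proof:** [Theorem 4]

Suppose that $med<n-4$ for all sufficiently large $n$. For large $r$, we construct circuits of size polynomial in $r$ that decide satisfiability of CNF formulas written with $r$ bits. Such a formula has at most $r$ variables and $r$ clauses. We may assume that both satisfiable and unsatisfiable ones exist. Put $n=\kappa r$. Write $Z_1,\dots,Z_\kappa$ for $X_1,\dots,X_\alpha,Y_1,\dots,Y_\beta$.

*From formulas to states.* An *array* $f$ holds one formula $f_{j,v}$ for each $j\in[\kappa]$ and $v\in[n]$. Divide the $W$ variables into $\kappa$ blocks of size $r$. Read $f_{j,v}$ as a formula over block $j$, where value $1$ means true and every other value means false. For each clause $C$ of $f_{j,v}$, form the clause "$Z_j\ne v$ or $C$". It can be written as a set of variable-value pairs.

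There are at most $\kappa nr=n^2$ such clauses. Pad them with always-true clauses to obtain a list $\Gamma_f$ of length $n^2$. A valuation $z$ of the $Z$ variables extends to a satisfying assignment of $\Gamma_f$ iff all the formulas $f_{j,z_j}$ are satisfiable.

*A test.* Let $Test(f,z)=1$ iff $z=(x',y')$ is not covered for $\Gamma_f$. We can check (1) for all of the at most $n^\kappa$ pairs $(x,y)$, using the circuit for $enc$. Since $\kappa$ is constant, $Test$ has circuits of size polynomial in $r$.

We claim that $Test(f,z)=1$ whenever the satisfiable entries of $f$ are exactly $f_{1,z_1},\dots,f_{\kappa,z_\kappa}$. Otherwise, take $x$ and $y$ as in (1), and let $s=(\Gamma_f,x,y,fork)$. Each of the two states on the right of (1) is at most $n+2$ steps from $s$. The state on the left has goal distance at most $n+n^2+1$: set the $W$ variables, check all clauses, and finish. By Lemma 7,
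$$h^+(enc(s))\le n^2+3n+5.$$
Proposition 1 now gives $gd(s)\le(n-4)(n^2+3n+5)<n^3$.

On the other hand, every satisfying assignment of $\Gamma_f$ gives the $Z$ variables the values $(x',y')$. From $s$ one can change $X$ variables or $Y$ variables, but not both. Since $x\neq x'$ and $y\neq y'$, every plan for $s$ goes through the waiting modes. So $gd(s)>n^3$, a contradiction. This proves the claim.

*Distinguishing distributions.* Let $D_1$ be any distribution on satisfiable formulas, and $D_0$ any distribution on unsatisfiable ones. For $0\le i\le\kappa$, consider this experiment. Choose $z$ uniformly. Draw the entries $f_{j,z_j}$ with $j\le i$ from $D_1$, and all other entries from $D_0$, independently. Let $p_i$ be the probability that $Test(f,z)=1$.

By the claim, $p_\kappa=1$. For $i=0$, the tuple $z$ is independent of $f$, so Lemma 8 gives $p_0\le 2/n\le1/2$. Hence $p_i-p_{i-1}\ge1/(2\kappa)$ for some $i$.

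Let $\mathcal C$ be the finite family of circuits obtained from $Test$ by fixing $z$ and all but one of the entries of $f$. Experiments $i-1$ and $i$ differ only in the entry $f_{i,z_i}$. By averaging, some $C\in\mathcal C$ satisfies
$$\Pr_{g\sim D_1}[C(g)=1]-\Pr_{g\sim D_0}[C(g)=1]\ge \frac1{2\kappa}.$$

*Deciding satisfiability.* Consider the zero-sum game in which one player chooses $C\in\mathcal C$, and the other chooses a satisfiable $g_1$ and an unsatisfiable $g_0$. The payoff is $C(g_1)-C(g_0)$. Its expectation depends only on the two marginals of the second player's strategy. So the game has value at least $1/(2\kappa)$.

By the minimax theorem, one distribution on $\mathcal C$ attains this payoff against every pair $(g_1,g_0)$. Hence there is a threshold $\theta$ with the following property. A circuit drawn from that distribution accepts each satisfiable formula with probability at least $\theta+1/(4\kappa)$, and each unsatisfiable one with probability at most $\theta-1/(4\kappa)$.

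Draw $O(\kappa^2r)$ circuits independently, and compare their average output with $\theta$. By Hoeffding's inequality, this errs on any given formula with probability less than $2^{-r}$. So some fixed choice of circuits is correct on all formulas. It follows that $\mathbf{NP}\subseteq\mathbf{P}/\mathrm{poly}$. □

## Appendix B. Domain Descriptions

Both domains have one task for each $n\ge2$. Multi-valued variables have one fact per value. An action that changes a variable requires and deletes the old value, and adds the new one.

### B.1 Switches

There are $n$ switches, each on or off, and a token on a cycle with positions $0,\dots,n^2-1$. One can toggle any two switches together. One can also move the token to an adjacent position. The edge between $n^2-1$ and $0$ is *special*: crossing it in either direction also toggles switch 1.

Initially, only switch 1 is on and the token is at $0$. The goal is to have all switches off and the token at $0$. All configurations are reachable, and all goal distances are $O(n^2)$.

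### B.2 Fork

There are variables $X_1,\dots,X_n$, $Y_1,\dots,Y_n$ and $W_1,\dots,W_n$, with values in $[n]$. There is a list of $n^2$ *clauses*. A clause is a set of variable-value pairs, represented by one fact per possible member. It is satisfied if some variable currently has a value that the clause lists for it. Finally, there is a mode variable.

Initially, all $X$, $Y$ and $W$ variables have the value $1$, all clauses are empty, and the mode is $edit$. The goal is the mode $done$. Each of the following is a single action.

- In $edit$: insert a pair into a clause, change one $X$, $Y$ or $W$ variable, switch to $fork$, or switch to $check_0$.
- In $fork$: switch to $left$ or to $right$.
- In $left$: change one $X$ variable, or switch to $check_0$.
- In $right$: change one $Y$ variable, or switch to $check_0$.
- In $check_0$: change one $W$ variable.
- In $check_{j-1}$, for $1\le j\le n^2$: switch to $check_j$ if clause $j$ is satisfied. There is one such action for each witnessing pair.
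- In $check_{n^2}$: switch to $done$.
- In any of the above modes other than $done$: switch to $wait_1$.
- In $wait_i$: switch to $wait_{i+1}$ if $i<n^3$, and to $done$ if $i=n^3$.

Because of the waiting modes, every reachable state has goal distance at most $n^3+1$.
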